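\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ra}{R^{\mathrm{act}}}
\newcommand{\Rp}{R^{\mathrm{pas}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{When Does Bandit Sampling Improve the Rate of Regression?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An active learner uses past responses to decide where to sample next, whereas a passive learner fixes its design in advance. Active sampling is known not to improve the minimax rate of regression on the classical smoothness classes, and to improve it on some non-convex classes. We determine how much it can help on general convex and symmetric classes of bounded functions, under a mild approximation condition. The answer has a sharp threshold. If active sampling attains the squared error $n^{-\beta}$ with $\beta\ge 1/2$, then independent sampling from a suitable fixed distribution attains it too, up to logarithmic factors. For every $\beta<1/2$ this fails: the passive exponent can be arbitrarily close to $\beta/(1+\beta)$, and it is never smaller. The gains are obtained by a two-stage bandit sampler that screens before it estimates.
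\end{abstract}

\section{Introduction}

We work in the standard model of nonparametric regression:
\begin{equation}\label{eq:model}
y_t=f(x_t)+\xi_t,\qquad t=1,\dots,n,
\end{equation}
where the $\xi_t$ are independent standard Gaussians and $f$ belongs to a known class $\F$ of measurable functions on a probability space $(\mathcal X,P)$. An estimate $\hat f$ has loss $\|\hat f-f\|^2$.\footnote{We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for $L_2(P)$, add a subscript for another distribution $Q$, and write $\|\cdot\|_\infty$ for the supremum over all of $\mathcal X$.} An \emph{active} strategy chooses each $x_t$ as a measurable function of the earlier responses and a random seed. A \emph{passive} strategy chooses all the $x_t$ from the seed alone; its design may be tailored to $\F$ and $n$. Let $\Ra_n$ and $\Rp_n$ be the infima of $\sup_{f\in\F}\E\|\hat f-f\|^2$ over the two kinds of strategy, and define the exponents
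\[
\beta(\F)=\sup\{b\in[0,1]:\Ra_n=O(n^{-b})\},\qquad
\alpha(\F)=\sup\{a\in[0,1]:\Rp_n=O(n^{-a})\}.
\]
Clearly $\alpha(\F)\le\beta(\F)$.

We call $\F$ \emph{regular} if it is convex and symmetric, its elements satisfy $\|f\|_\infty\le1$, and for some $q\ge1$ the following holds. For every $\epsilon\in(0,1)$ there is a linear space $V_\epsilon$ of bounded measurable functions with
\begin{equation}\label{eq:regular}
\dim V_\epsilon\le(2/\epsilon)^q\qquad\text{and}\qquad \F\subset V_\epsilon+\{h:\|h\|_\infty\le\epsilon\}.
\end{equation}
The value of $q$ will affect only constants. Condition \eqref{eq:regular} holds for every bounded subset of a H\"older space on a cube, however small the H\"older exponent. After normalization, regular classes on $[0,1]^d$ therefore include
\begin{itemize}
\item Sobolev and Besov balls with integrability $p\ge1$ and smoothness above $d/p$,
\item balls of reproducing kernel Hilbert spaces with H\"older continuous kernels,
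\item absolutely convex hulls of uniformly bounded, uniformly Lipschitz dictionaries, such as two-layer networks of bounded path norm.
\end{itemize}

Whether sequential designs improve minimax rates is an old question, and it has been answered one class at a time. There is no gain on the classical smoothness classes \cite{IK82,CWN05,B13}, and at most a logarithmic gain for sparse vectors under unit-norm linear measurements \cite{ACD13}. Polynomial gains are known for boundary fragments and piecewise constant functions \cite{K99,CWN05}, which form non-convex classes. Plaskota \cite{P96} showed that adaptive designs can beat \emph{deterministic} ones by using the noise as a source of randomness. Our passive strategies are already randomized, so this effect plays no role here.

The noise-free version of the question, for general convex and symmetric classes, is the adaption problem of Novak \cite{N96}. Heinrich \cite{H23,H24} showed that adaption can help in that setting. For exact linear measurements, the largest gain in the rate was determined in \cite{KW24,KNU24}; see also \cite{KNU26}. These bounds do not apply to noisy function values, and we know of no earlier answer for a general class in the model \eqref{eq:model}. \emph{On a convex and symmetric class, when can active sampling improve the minimax rate, and by how much?}

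\subsection*{Our Contributions}

Our question echoes the comparison of adaptive and fixed sampling by Salehi, Celis and Thiran \cite{SCT17}. To speed up stochastic gradient methods, they regard the datapoints as the arms of a bandit and learn a sampling distribution $p$ from feedback, while keeping some uniform exploration. The quality of $p$ is measured by an \emph{effective variance}, which obeys
\begin{equation}\label{eq:effective}
\sum_i\frac{a_i}{p_i}\ \ge\ \Big(\sum_i\sqrt{a_i}\Big)^2 ,
\end{equation}
and they show that the learned distributions compete with the best fixed one. Our work resembles theirs in two places. A bandit sampler gives the polynomial gains. A matrix form of \eqref{eq:effective}, valid however the samples are selected, shows when a fixed distribution competes with every adaptive sampler.

\begin{theorem}[Informal Statement of Theorem~\ref{thm:gain} and Corollary~\ref{cor:main}]
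Let $\F$ be regular, with passive exponent $\alpha$ and active exponent $\beta$. Then
\[
\alpha=\beta\quad\text{if }\beta\ge\tfrac12,\qquad\qquad
\alpha\ge\frac{\beta}{1+\beta}\quad\text{if }\beta<\tfrac12 .
\]
The second bound is sharp throughout its range, already for continuous functions on $[0,1]$.
\end{theorem}

The supremum of $\beta-\alpha$ is thus $1/6$. It is approached when active sampling turns a rate near $n^{-1/3}$ into a rate near $n^{-1/2}$. The paper provides:
\begin{itemize}
\item A bandit sampler, and classes on which it beats every passive design by a power of $n$ (Section~\ref{sec:bandit}).
\item A conversion of any active strategy into a passive one, which loses only logarithmic factors at rates $n^{-1/2}$ and faster (Section~\ref{sec:fixed}).
\item A proof that the threshold $1/2$ is sharp even among subsets of H\"older balls (Theorem~\ref{thm:gain}).
\end{itemize}

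\section{Bandit Sampling for Regression}\label{sec:bandit}

We first build a finite linear model in which finding the relevant parameters is much cheaper than estimating them. Fix positive integers $r,s,D$. A covariate is a matrix $x\in\{0,\pm1\}^{rs\times D}$ with exactly $s$ non-zero entries, all in different rows, and $P$ is uniform on these matrices. The class $\F_{r,s,D}$ consists of the functions
\[
f_\theta(x)=\sum_{j,i}\theta_{ji}x_{ji},\qquad \sum_{j=1}^{rs}\|\theta_j\|_\infty\le1,
\]
where $\theta_j$ is the $j$th row of $\theta$. Then $\|f_\theta\|_\infty\le1$. Since the signs of the entries are independent,
\begin{equation}\label{eq:norm}
\|f_\theta\|^2=\frac1{rD}\sum_{j,i}\theta_{ji}^2\le\frac1r .
\end{equation}

The rows are the arms, and one sample plays $s$ of them. Choose $s$ positions in different rows and give them fresh random signs. For each chosen position $(j,i)$, call $yx_{ji}$ a \emph{reading} of $\theta_{ji}$. It equals $\theta_{ji}$ plus centered sub-Gaussian noise with variance proxy at most $1+\sum_j\|\theta_j\|_\infty^2\le2$.

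Algorithm 1 explores the arms uniformly and gives each a weight $\mathrm w_j\in\{0,1\}$, which says whether its row is worth estimating. If arm $j$ is then played with frequency $p_j$, the variance of the estimate is proportional to the effective variance $\sum_j\mathrm w_j/p_j$. The second stage therefore plays the arms in proportion to their weights.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1.} Input: a power of two $K\ge1$.
\begin{enumerate}
\item Set $\Lambda=\lceil6\ln(2rsK)\rceil$ and $\mathrm w_j=0$ for all $j$. Split the arms into $r$ groups of size $s$.
\item For each $\tau\in\{1/K,2/K,4/K,\dots,1\}$ and each group, repeat $\Lambda K^2\tau^2$ times:
\begin{itemize}
\item draw a column $i$ uniformly at random;
\item take $64\Lambda/\tau^2$ readings of $\theta_{ji}$, simultaneously for all $j$ in the group;
\item set $\mathrm w_j=1$ for every $j$ whose average reading exceeds $\tau/2$ in absolute value.
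\end{itemize}
\item Let $W=\sum_j\mathrm w_j$. If $W>4K$, output $0$.
\item Otherwise cover the arms of weight one by $\lceil W/s\rceil$ sets of size $s$, and read every entry of these arms $K^2$ times. Let $\hat\theta$ hold the averages in the rows of weight one and zeros elsewhere. Output $f_{\hat\theta}$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{lemma}\label{lem:block}
On $\F_{r,s,D}$, Algorithm 1 has risk at most $14/(rK)$, and its number of samples is at most
\begin{equation}\label{eq:cost}
64\,r\Lambda^2K^2(1+\log_2K)+DK^2\big\lceil\min\{4K/s,\,r\}\big\rceil .
\end{equation}
Every passive strategy with $n\le rD/2$ samples has worst-case risk at least $1/(2r)$.
\end{lemma}

\begin{remark}
Mixed-norm balls, together with the plan of estimating row norms and then reading the heavy rows, were used by Heinrich \cite{H23} without noise. Screening before estimating is also the principle of distilled sensing \cite{HCN11}. Playing $s$ arms at once is what allows us to reach the optimal exponents between $1/3$ and $1/2$. We set the weights in one exploration stage, in place of the exponential updates of \cite{SCT17}, and we do not use the regret bound of that paper.
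\end{remark}

Placing copies of this model side by side gives a single class that separates the two rates for all $n$.

\begin{theorem}\label{thm:gain}
Let $0<\beta<1/2$ and $\alpha>\beta/(1+\beta)$, and let $P$ be uniform on $[0,1]$. There are a regular class $\F\subset C[0,1]$ and constants $c,C>0$ such that
\[
\Ra_n\le Cn^{-\beta}\qquad\text{and}\qquad \Rp_n\ge cn^{-\alpha}\qquad\text{for all }n\ge1 .
\]
If in addition $\alpha>\beta/(2-2\beta)$, then $\F$ can be chosen inside a H\"older ball.
\end{theorem}

Both proofs are in Appendix~\ref{app:gain}. The two lower limits on $\alpha$ are smaller than $\beta$ for every $\beta<1/2$. Hence even H\"older continuous classes admit a polynomial gain at every rate below the threshold.

\section{Replacing Bandit Sampling with a Fixed Distribution}\label{sec:fixed}

We now bound the passive risk in terms of the active risk. Throughout this section and its proofs, $\F$ is regular and $c,C,C_0$ denote positive constants that depend only on $q$. The values of $c$ and $C$ may change from line to line.

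\subsection{Slow Rates}

One sample carries a bounded amount of information, so a good active strategy forces $\F$ to have small metric entropy. The classical entropy method \cite{Bi83,YB99} then gives the following bound, which matches Theorem~\ref{thm:gain}.

\begin{theorem}\label{thm:slow}
For all $m,n\ge1$ we have $\Rp_n\le C(\Ra_m+m/n)$. The bound is attained by sampling independently from $P$.
\end{theorem}

\subsection{Fast Rates}

Theorem~\ref{thm:slow} always loses a power of $n$. To avoid this loss we look for Gaussian priors that nearly fit inside $\F$. Under such a prior the posterior variance resembles an effective variance, and the Cauchy--Schwarz inequality bounds it for every sampler.

\begin{lemma}\label{lem:gauss}
Let $g$ be standard Gaussian in $\mathbb R^d$. Let $\Phi(g)=\sum_k\pi_k(g)f_k$ be a convex combination of finitely many $f_k\in\F$ with measurable weights. Put $u_i=\E[g_i\Phi(g)]$ and $b=\sup_x\sum_iu_i(x)^2$. Then, for all orthonormal $e_1,\dots,e_d\in L_2(P)$ and all $N\ge1$,
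\[
\Big(\sum_{i=1}^d\langle u_i,e_i\rangle\Big)^2\le C\big(d\ln^2(2dN)+Nb\big)\Big(\Ra_N+\frac1N\Big).
\]
\end{lemma}

We apply this lemma at many sample sizes at once. For an integer $m\ge2$, define
\begin{equation}\label{eq:Gamma}
J=\big\lceil\log_2\big(m(2\sqrt m)^q\big)\big\rceil,\qquad
\Gamma(m)=\frac1m+\max_{0\le j<J}2^j\Ra_{4^jm},\qquad
\rho=C_0\sqrt{\Gamma(m)}\,\ln^2m .
\end{equation}
The next lemma supplies a fixed distribution $Q$ under which few well-separated functions are hard to detect.

\begin{lemma}\label{lem:design}
If $C_0$ is large enough, then for every integer $1\le H\le4m^2$ there is a finitely supported distribution $Q$ on $\mathcal X$ with the following property. Among any $2^H$ functions $f\in\F$ with $\|f\|_Q^2\le H/m$, two are at distance at most $\rho$ in $L_2(P)$.
\end{lemma}

\begin{theorem}\label{thm:fast}
For all $m\ge2$ and $n\ge Cm\ln^2m$,
\[
\Rp_n\le C\,\Gamma(m)\ln^8m .
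\]
The bound is attained by sampling independently from one finitely supported distribution.
\end{theorem}

The proofs are in Appendix~\ref{app:fixed}. If the distribution in Lemma~\ref{lem:design} did not exist, duality would give a random packing that is hard to detect at every point. We select from it the element best correlated with a Gaussian vector, and apply Lemma~\ref{lem:gauss} to the linear part of this selection. The use of Gaussian widths together with Pisier's $K$-convexity inequality is in the spirit of Milman and Pisier \cite{MP87}. The estimator in Theorem~\ref{thm:fast} is a polyhedral estimate in the sense of Juditsky and Nemirovski \cite{JN20}, with contrasts obtained from Lemma~\ref{lem:design}.

The threshold is visible in \eqref{eq:Gamma}. Each time the sample size is multiplied by four, the active risk is weighted by two, and this costs nothing if that risk decays at least as fast as $n^{-1/2}$.

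\begin{corollary}\label{cor:main}
Let $\F$ be regular.
\begin{enumerate}
\item[(a)] If $\Ra_n=O(n^{-\beta})$ with $1/2\le\beta\le1$, then $\Rp_n=O(n^{-\beta}\ln^{10}n)$.
\item[(b)] If $\beta(\F)\ge1/2$, then $\alpha(\F)=\beta(\F)$.
\item[(c)] In all cases, $\alpha(\F)\ge\beta(\F)/(1+\beta(\F))$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a) we have $\Gamma(m)=O(m^{-\beta})$, and we take $m$ of order $n/\ln^2n$ in Theorem~\ref{thm:fast}. For (b), let $0<b<\beta(\F)$. Since $2^J\le m^C$, we get $\Gamma(m)=O(m^{-b+C\max\{0,1-2b\}})$. Apply Theorem~\ref{thm:fast} and let $b\uparrow\beta(\F)$. For (c), take $m=\lceil n^{1/(1+b)}\rceil$ in Theorem~\ref{thm:slow} and again let $b\uparrow\beta(\F)$.
\end{proof}

\begin{remark}
Part (b) applies whenever the passive exponent is at least $1/2$. In that range the active exponent of a regular class needs no separate lower bound, because it equals the passive one.
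\end{remark}

\section{Conclusion and Future Work}

On regular classes, active sampling cannot improve an exponent of $1/2$ or more, and it cannot lift a smaller exponent to $1/2$. Below this threshold, a bandit sampler comes arbitrarily close to the largest gain that the information in its samples allows.

Our proof for fast rates uses both the symmetry of $\F$ and condition \eqref{eq:regular}, and we make no claim without them. The distribution in Theorem~\ref{thm:fast} comes from a duality argument, so computing it efficiently is a separate problem. We have not optimized the logarithms. Finally, for subsets of H\"older balls we have found the threshold, and the sharp bound for $\beta\le1/3$, but the sharp bound for $1/3<\beta<1/2$ in this narrower family is open.

\appendix
\section{Appendix}

The standard facts (F1)--(F6) used below are stated in Appendix~\ref{app:facts}.

\subsection{Proofs for Section~\ref{sec:bandit}}\label{app:gain}

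\begin{proof}[Proof of Lemma~\ref{lem:block}]
The count \eqref{eq:cost} follows from steps 2 and 4, since $W\le\min\{4K,rs\}$ in step 4.

Call the exploration \emph{good} if two conditions hold:
\begin{enumerate}
\item[(i)] every average taken at level $\tau$ is within $\tau/4$ of the entry being read;
\item[(ii)] whenever more than a fraction $(K\tau)^{-2}$ of the entries of a row have absolute value at least $\tau$, one of these entries is drawn at level $\tau$.
\end{enumerate}
There are at most $\frac43rs\Lambda K^2$ averages, and each violates (i) with probability at most $2e^{-\Lambda}$. There are at most $rsK$ pairs $(j,\tau)$, and each violates (ii) with probability at most $e^{-\Lambda}$. The total failure probability is at most $4rsK^2\Lambda e^{-\Lambda}\le4rsK^2e^{-\Lambda/2}\le1/K$.

Suppose the exploration is good. If $\mathrm w_j=1$, then $\|\theta_j\|_\infty>1/(4K)$, so $W\le4K$. If $\mathrm w_j=0$, then for each $\tau$ at most a fraction $(K\tau)^{-2}$ of row $j$ has absolute value at least $\tau$. Split the absolute values in this row into those below $1/K$ and those in the ranges $[\tau,2\tau)$. At most $K\|\theta_j\|_\infty$ levels satisfy $\tau\le\|\theta_j\|_\infty$, so
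\[
\frac1D\sum_i\theta_{ji}^2\le\frac{\|\theta_j\|_\infty}K+\sum_{\tau\le\|\theta_j\|_\infty}\frac{4\tau^2}{K^2\tau^2}\le\frac{5\|\theta_j\|_\infty}K .
\]
By \eqref{eq:norm}, the rows estimated by zero contribute at most $5/(rK)$ to the loss after a good exploration, and at most $1/r$ otherwise. The rows read in step 4 contribute at most $r^{-1}\cdot4K\cdot2/K^2$ in expectation. The risk is therefore at most $(5+1+8)/(rK)$.

For the lower bound, choose one row uniformly at random, fill it with independent signs, and set the other rows to zero. A passive design touches at most $ns\le rsD/2$ positions, independently of the chosen row. On average at least $D/2$ entries of that row are untouched. Given the row index and the design, these signs are independent of the responses, so each has expected squared error at least one. Projecting $\hat f$ onto the linear model and using \eqref{eq:norm} gives risk at least $1/(2r)$.
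\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
In this proof, constants may depend on $\alpha$ and $\beta$. Choose $b\in(\beta,1/2)$ close to $\beta$, put $\nu=1/b$, and choose $\gamma>0$ small, so that
\begin{equation}\label{eq:choice}
\frac1b+2\gamma<\frac1\beta,\qquad \frac{1+2\gamma}{1+\nu}<\alpha .
\end{equation}

\emph{The class.} For each level $l\ge1$, let $r_l=2^l$, $D_l=\lceil r_l^\nu\rceil$ and $s_l=\lceil4r_l^{b/(1-2b)}\rceil$. Cut the interval $[1-\frac1l,1-\frac1{l+1}]$ into equal cells, one for each covariate $x$ of the model $\F_{r_l,s_l,D_l}$. On the cell of $x$ place the tent function that vanishes at the endpoints and equals $2^{-\gamma l}f_\theta(x)$ at the midpoint. Let $\F$ consist of all the resulting functions, with a separate admissible $\theta$ at each level and with $f(1)=0$.

This class is convex and symmetric, and its elements are continuous and bounded by one. The first $l$ levels span a space of dimension at most $2^{Cl}$, which approximates $\F$ uniformly within $2^{-\gamma l}$. Hence $\F$ is regular. The loss at level $l$ is the loss in the finite model multiplied by $4^{-\gamma l}/(3l(l+1))$, and these factors sum to less than one.

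\emph{Active sampling.} Averaging $\lceil4^{\gamma l}\rceil$ responses at a midpoint and rescaling simulates one sample of the finite model, with noise variance at most one. Fix $k\ge1$. Run Algorithm 1 with $K=2^{k-l}$ at each level $l\le k$, and estimate the other levels by zero. By Lemma~\ref{lem:block} and \eqref{eq:norm}, the risk is at most $14\cdot2^{-k}$.

We claim that at each level
\begin{equation}\label{eq:second}
DK^2\lceil\min\{4K/s,r\}\rceil\le C(rK)^{1/b}.
\end{equation}
If $4K\le s$, the ceiling equals one. Otherwise $K>r^{b/(1-2b)}$, so the ceiling is at most $r\le K^{1/b-2}$. Both cases give \eqref{eq:second}. Since $\Lambda\le Ck$, the first term of \eqref{eq:cost} is at most $Ck^3(rK)^{1/b}$. As $rK=2^k$, the total number of samples is at most $Ck^42^{(2\gamma+1/b)k}\le C2^{k/\beta}$. This proves $\Ra_n\le Cn^{-\beta}$.

\emph{Passive sampling.} Take the least $l\ge1$ with $2^{l(1+\nu)}\ge2n$. Use the prior of Lemma~\ref{lem:block} at level $l$ and zero elsewhere. A sample anywhere in a cell depends only on the $s_l$ entries of that cell's covariate, so the same argument gives
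\[
\Rp_n\ge\frac{2^{-(1+2\gamma)l}}{6l(l+1)}\ge cn^{-\alpha}.
\]
The last step uses $2^l\le2(2n)^{1/(1+\nu)}$ and \eqref{eq:choice}.

\emph{H\"older classes.} Take instead $s_l=1$ and $\nu=1/b-1+\vartheta$, where $\vartheta=\min\{1,1/b-2\}$. Then $1/(1+\nu)=\max\{b/(1+b),\,b/(2-2b)\}$, so \eqref{eq:choice} can be met under the additional assumption. Inequality \eqref{eq:second} follows from $\min\{K,r\}\le K^\vartheta r^{1-\vartheta}$, and both risk bounds follow as before.

Level $l$ now has only $2r_lD_l$ cells. On its interval, every $f\in\F$ is bounded by $2^{-\gamma l}$ and has Lipschitz constant at most $2^{Cl}$. Hence $|f(x)-f(x')|\le2|x-x'|^{\gamma/(\gamma+C)}$ there. Since $f$ vanishes at the ends of each level, the same bound holds on $[0,1]$ with the factor 4 in place of 2.
\end{proof}

\subsection{Proofs for Section~\ref{sec:fixed}}\label{app:fixed}

For a function $\phi$, write $\hat a(\phi)=\frac1n\sum_ty_t\phi(x_t)$.

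\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Let $\varepsilon^2>\Ra_m$, and let $f_1,\dots,f_M\in\F$ have pairwise distances above $4\varepsilon$. By Markov's inequality, an active strategy with $m$ samples identifies each $f_k$ with probability at least $3/4$. By (F5), its transcript has divergence at most $m/2$ from the transcript under the zero function. Fano's inequality gives $\frac34\ln M\le m/2+\ln2$, so $\ln M\le2m$. Take such a family maximal, so that it is a $4\varepsilon$-net of $\F$.

Sample independently from $P$, and let $\hat f$ minimize $\|f_k\|^2-2\hat a(f_k)$. Let $f^*$ be a net point nearest to $f$, put $\phi_k=(f_k-f^*)/2$, and put $\hat\phi=(\hat f-f^*)/2$. Then
\[
\|\hat f-f\|^2\le\|f^*-f\|^2+4\big(\hat a(\hat\phi)-\langle\hat\phi,f\rangle\big).
\]
Fix $t>0$. By (F6), outside an event of probability $2Me^{-cnt^2}$, all $\phi_k$ with $\|\phi_k\|\ge t$ have deviation below $\|\phi_k\|^2/8$. Then either $\|\hat\phi\|<t$, or the last term above is at most
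\[
\tfrac18\|\hat f-f^*\|^2\le\tfrac14\|\hat f-f\|^2+\tfrac14\|f^*-f\|^2 .
\]
In both cases $\|\hat f-f\|^2\le C(\varepsilon^2+t^2)$. Integrating over $t$ gives risk at most $C(\varepsilon^2+\ln(2M)/n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
\emph{A Gaussian prior close to $\F$.} Let $\epsilon=1/(200\sqrt{dN})$, and let
\[
B=V_\epsilon\cap\big(\F+\{h:\|h\|_\infty\le\epsilon\}\big).
\]
This set is bounded, convex and symmetric, so it defines a norm $\|\cdot\|_B$ on its span. Replace each $f_k$ by an element of $V_\epsilon$ within uniform distance $\epsilon$. This gives a map $\tilde\Phi$ with values in $B$. Put $\tilde u_i=\E[g_i\tilde\Phi(g)]$. By (F1) and \eqref{eq:regular},
\[
\E\Big\|\sum_ig_i\tilde u_i\Big\|_B^2\le\kappa_0^2\qquad\text{for some }1\le\kappa_0\le C\ln(2dN).
\]
Bessel's inequality gives $\sum_i(u_i(x)-\tilde u_i(x))^2\le\epsilon^2$ for every $x$.

Set $\kappa=100\kappa_0$ and $h=\kappa^{-1}\sum_ig_iu_i$. With probability at least $1-2\cdot10^{-4}$, we have both $\|\sum_ig_i\tilde u_i\|_B<\kappa$ and $\sum_ig_i^2\le10^4d$. On this event some $f\in\F$ satisfies
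\[
\|h-f\|_\infty\le\epsilon(1+\sqrt d)\le\eta:=\frac1{100\sqrt N}.
\]
Take any active strategy with $N$ samples and worst-case risk at most $R$ on $\F$, and run it with regression function $h$. Condition on a value of $g$ in the above event. By (F5), the transcripts under $h$ and $f$ are within $1/200$ in total variation. Markov's inequality under $f$ now gives, unconditionally,
\begin{equation}\label{eq:small}
\Pr\big(\|\hat f-h\|>10\sqrt R+\eta\big)\le2\cdot10^{-4}+\frac1{200}+\frac1{100}<\frac1{12}.
\end{equation}

\emph{The effective variance.} Write $u(x)=(u_i(x))_{i\le d}$. Given the seed, each $x_t$ is a function of the earlier responses, so the likelihood of $g$ is proportional to $\prod_t\exp(-(y_t-h(x_t))^2/2)$. The posterior of $g$ is therefore Gaussian with precision matrix
\[
M=I+\kappa^{-2}\sum_{t=1}^Nu(x_t)u(x_t)^\top,\qquad \tr M\le d+Nb/\kappa^2 .
\]
Let $U_{ki}=\langle e_k,u_i\rangle$. Projecting onto the span of the $e_k$ shows that the total posterior variance of $h$ is at least
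\[
\kappa^{-2}\tr(UM^{-1}U^\top)\ge\frac{(\tr U)^2}{\kappa^2\tr M}\ge\frac{(\tr U)^2}{\kappa^2d+Nb}=:\mathbb V .
\]
The first inequality is the matrix form of \eqref{eq:effective}. It is the Cauchy--Schwarz inequality applied to $\tr U=\tr(UM^{-1/2}M^{1/2})$.

By (F3), applied conditionally on the seed and the responses, $\Pr(\|\hat f-h\|^2\ge\mathbb V/2)\ge1/12$. Comparing with \eqref{eq:small} gives $\mathbb V\le2(10\sqrt R+\eta)^2\le400(R+1/N)$. Let $R\downarrow\Ra_N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
\emph{Duality.} Put $v=H/m$. By \eqref{eq:regular}, $\F$ is totally bounded in the uniform norm. Let $\F^0\subset\F$ be a finite uniform net of radius $\min\{\sqrt v,\rho/4\}$. Let $\mathcal S$ be the family of subsets of $\F^0$ that have $2^H$ elements and pairwise $L_2(P)$ distances above $\rho/2$.

If a distribution $Q$ lacks the required property, then rounding to the net gives a set $S\in\mathcal S$ all of whose elements satisfy $\|f\|_Q^2\le4v$. In particular, we may assume that $\mathcal S$ is not empty.

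Let $G$ be a standard Gaussian vector in the span of $\F^0$ in $L_2(P)$. For $S\in\mathcal S$, let $f_S$ be the almost surely unique maximizer of $\langle G,f\rangle$ over $S$, and put $\varphi_S(x)=\E f_S(x)^2$. Any $Q$ with $\int\varphi_S\,dQ>4v$ for all $S$ has the required property.

Suppose that no finitely supported $Q$ satisfies these inequalities. Then the convex hull of the vectors $(\varphi_S(x))_{S\in\mathcal S}$, $x\in\mathcal X$, misses the open orthant $(4v,\infty)^{\mathcal S}$. A separating hyperplane gives a distribution $\mu$ on $\mathcal S$ with $\sum_S\mu_S\varphi_S(x)\le4v$ for all $x$. Draw $S$ from $\mu$ independently of $G$, and let $f=f_S$. Together with (F2), we obtain
\begin{equation}\label{eq:two}
\sup_x\E f(x)^2\le4v,\qquad \E\langle G,f\rangle\ge c\rho\sqrt H .
\end{equation}

\emph{Spectral decomposition.} Let $\psi=\E[G\mid S,f]$. Let $(e_i)$ be an orthonormal eigenbasis of $\E[\psi\otimes\psi]$, with eigenvalues $\lambda_i$. Put $g_i=\langle G,e_i\rangle$ and $\psi_i=\langle\psi,e_i\rangle$. By Jensen's inequality, $0\le\lambda_i\le1$. Given $S$, the function $f$ takes at most $2^H$ values, so its entropy is at most $H\ln2$. Hence (F4) gives
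\[
\sum_i\lambda_i=\E\|\psi\|^2\le2H .
\]
Define $u_i=\E[g_if]=\E[\psi_if]$, so that $\E\langle G,f\rangle=\sum_i\langle u_i,e_i\rangle$. The random variables $\psi_i/\sqrt{\lambda_i}$ with $\lambda_i>0$ are orthonormal. Bessel's inequality and \eqref{eq:two} therefore give
\begin{equation}\label{eq:bessel}
\sum_{i:\lambda_i>0}\frac{u_i(x)^2}{\lambda_i}\le4v\qquad\text{for all }x .
\end{equation}

\emph{Large eigenvalues.} For $0\le j<J$, let $I_j=\{i:2^{-j-1}<\lambda_i\le2^{-j}\}$. If $I_j$ is not empty, apply Lemma~\ref{lem:gauss} with
\[
\Phi=\E[f\mid(g_i)_{i\in I_j}],\qquad d=|I_j|\le2^{j+2}H,\qquad N=4^jm .
\]
The coefficients of $\Phi$ are the $u_i$ with $i\in I_j$. By \eqref{eq:bessel}, $b\le2^{2-j}v$, so $Nb\le2^{j+2}H$. Also $\ln(2dN)\le C\ln m$. Hence
\[
\Big(\sum_{i\in I_j}\langle u_i,e_i\rangle\Big)^2\le C\,2^jH\ln^2m\,\Big(\Ra_{4^jm}+\frac1{4^jm}\Big)\le CH\,\Gamma(m)\ln^2m .
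\]

\emph{Small eigenvalues.} Let $\psi'=\sum_{\lambda_i\le2^{-J}}\psi_ie_i$. The remaining indices contribute $\E\langle\psi',f\rangle$. Take $\epsilon=m^{-1/2}$, and let $\Pi$ be the orthogonal projection of $L_2(P)$ onto $V_\epsilon$. Then $\|f-\Pi f\|\le\epsilon$ and $\E\|\Pi\psi'\|^2\le2^{-J}\dim V_\epsilon\le1/m$. Since $\|f\|\le1$,
\[
\E\langle\psi',f\rangle\le\E\|\Pi\psi'\|+\epsilon\,\E\|\psi'\|\le\frac{1+\sqrt{2H}}{\sqrt m}\le3\sqrt{H\,\Gamma(m)} .
\]

Summing the $J+1\le C\ln m$ contributions gives $\E\langle G,f\rangle\le C\sqrt{H\,\Gamma(m)}\ln^2m$, with $C$ independent of $C_0$. For large $C_0$ this contradicts \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
\emph{The design.} Let $L=\lceil\log_2m\rceil$. For $0\le k\le L$, let $Q_k$ be given by Lemma~\ref{lem:design} with $H=4^k\le4m^2$. Define
\[
Q=\frac1{L+1}\sum_{k=0}^LQ_k,\qquad t_k^2=\frac{4^k}{m(L+1)},\qquad \F_k=\{h\in\F:\|h\|_Q\le t_k\}.
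\]
The sets $\F_k$ are nested, convex and symmetric, and $\F_L=\F$ because $t_L\ge1$. Every $h\in\F_k$ satisfies $\|h\|_{Q_k}^2\le4^k/m$. By Lemma~\ref{lem:design}, $\F_k$ has a $\rho$-net $Z_k$ in $L_2(P)$ with fewer than $2^{4^k}$ points. Applied to the pair $h,-h$, the lemma also gives $\|h\|\le\rho/2$ on $\F_0$.

\emph{A cover by convex sets.} Let $T_k$ be the closure of $\F_k$ in $L_2(P)$, and let $\Pi_k$ be the nearest-point projection onto $T_k$. For $1\le k\le L$ and $z\in Z_k$, put
\[
\mathcal C_{k,z}=\{h\in\F:\langle z-\Pi_{k-1}z,\ h-\Pi_{k-1}z\rangle>0\}.
\]
This set is convex. By the variational inequality for $\Pi_{k-1}$, it is disjoint from $\F_{k-1}$.

We claim that these sets cover every $h\in\F$ with $\|h\|>28L^2\rho$. For such an $h$ we have $\dist(h,T_0)\ge\|h\|/2$ and $\dist(h,T_L)=0$. So some $k$ satisfies
\[
\dist(h,T_{k-1})-\dist(h,T_k)\ge\frac{\|h\|}{2L}.
\]
Put $p=\Pi_kh$ and $w=\Pi_{k-1}p$. The triangle inequality gives $\|p-w\|\ge\|h\|/(2L)$. Since $w\in T_k$, we have $\langle p-w,h-p\rangle\ge0$. Therefore
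\[
\langle p-w,h-w\rangle\ge\|p-w\|^2\ge\frac{\|h\|^2}{4L^2}.
\]
Choose $z\in Z_k$ with $\|z-p\|\le\rho$, and put $w'=\Pi_{k-1}z$. The projections are non-expansive and fix $0$. Hence $\|w'-w\|\le\rho$, $\|w\|\le\|h\|$ and $\|p-w\|\le\|p\|\le\|h\|$. It follows that
\[
\big|\langle z-w',h-w'\rangle-\langle p-w,h-w\rangle\big|\le2\rho(2\|h\|+\rho)+\rho\|h\|\le7\rho\|h\|<\frac{\|h\|^2}{4L^2}.
\]
Thus $h\in\mathcal C_{k,z}$, as claimed.

\emph{The estimator.} For each non-empty $\mathcal C_{k,z}$, let $\phi_{k,z}$ be the point of least norm in its closure in the finite-dimensional space $L_2(Q)$. Then $|\phi_{k,z}|\le1$ on the support of $Q$, and
\begin{equation}\label{eq:contrast}
\langle\phi_{k,z},h\rangle_Q\ge\|\phi_{k,z}\|_Q^2\ge t_{k-1}^2\qquad\text{for all }h\in\mathcal C_{k,z}.
\end{equation}
Sample independently from $Q$. Call $f'\in\F$ \emph{consistent} if
\[
|\hat a(\phi)-\langle\phi,f'\rangle_Q|<\tfrac18\|\phi\|_Q^2\qquad\text{for all }\phi=\phi_{k,z}.
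\]
Let $\hat f$ be the first consistent element of a fixed uniformly dense sequence in $\F$, or $0$ if there is none.

By (F6), the true function $f$ is inconsistent with probability at most
\[
\sum_{k=1}^L2^{4^k}\cdot2\exp\Big(-\frac{cn4^{k-1}}{m(L+1)}\Big)\le\frac1m
\]
when $n\ge Cm\ln^2m$. Suppose that $f$ is consistent. There are finitely many constraints and they are strict, so the dense sequence contains a consistent element, and $\hat f$ is consistent. The function $h=(\hat f-f)/2$ lies in $\F$ and satisfies $|\langle\phi,h\rangle_Q|<\|\phi\|_Q^2/8$ for all $\phi=\phi_{k,z}$. By \eqref{eq:contrast} it belongs to no $\mathcal C_{k,z}$, so $\|\hat f-f\|\le56L^2\rho$.

The loss never exceeds 4. The risk is therefore at most $(56L^2\rho)^2+4/m\le C\,\Gamma(m)\ln^8m$.
\end{proof}

\subsection{Standard Facts}\label{app:facts}

Here $g$ is a standard Gaussian vector in a Euclidean space with norm $|\cdot|$, and all constants are absolute.

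\begin{description}
\item[(F1) Pisier's inequality] (\cite[Chapter 2]{Pi89}). If $E$ is a normed space of dimension $k$ and $\Phi$ is a bounded measurable $E$-valued map, then
\[
\E\Big\|\sum_ig_i\,\E[g_i\Phi(g)]\Big\|_E^2\le C\ln^2(2+k)\,\E\|\Phi(g)\|_E^2 .
\]

\item[(F2) Sudakov's inequality] (\cite[Section 3.3]{LT91}). If $z_1,\dots,z_M$ have pairwise distances at least $\delta$, then $\E\max_k\langle g,z_k\rangle\ge c\delta\sqrt{\ln M}$.

\item[(F3)] A Gaussian vector $Z$ in a Hilbert space, with any mean, satisfies $\Pr(\|Z\|^2\ge\frac12\E\|Z\|^2)\ge1/12$. This is the Paley--Zygmund inequality together with $\E\|Z\|^4\le3(\E\|Z\|^2)^2$.

\item[(F4)] For an event $A$ of positive probability, $|\E[g\mid A]|^2\le2\ln(1/\Pr A)$. Indeed, with $a=\E[g\mid A]$, Jensen's inequality gives $e^{|a|^2}\le\E[e^{\langle a,g\rangle}\mid A]\le e^{|a|^2/2}/\Pr A$.

\item[(F5)] For an active strategy with $N$ samples, the chain rule bounds the Kullback--Leibler divergence between the transcripts under $f$ and $f'$ by $N\|f-f'\|_\infty^2/2$. By Pinsker's inequality, their total variation distance is at most $\sqrt N\|f-f'\|_\infty/2$.

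\item[(F6)] If $|f|,|\phi|\le1$ and the $x_t$ are drawn independently from $Q$, then
\[
\Pr\big(|\hat a(\phi)-\langle\phi,f\rangle_Q|\ge\tfrac18\|\phi\|_Q^2\big)\le2\exp(-cn\|\phi\|_Q^2).
\]
This is Bernstein's inequality, because $\E|y_t\phi(x_t)|^k\le\|\phi\|_Q^2\,\E(1+|\xi_t|)^k\le k!\,C^k\|\phi\|_Q^2$ for all $k\ge2$.
\end{description}

\end{document}
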